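# Honest double-robust inference for a counterfactual mean requires a linear working model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bias-reduced estimation fits the two working models of a double-robust estimator so that their estimation can be ignored, uniformly in the data law and even when both models are wrong. Avagyan and Vansteelandt (2017) work this out for a logistic propensity score and a linear outcome model. Later methods accommodate non-linear outcome models, but assume that one working model is correct. We ask which pairs of working models admit the stronger guarantee, by any method of estimation. For unsaturated generalised linear models with common regressors, it is attainable if and only if the outcome mean or the inverse propensity score is modelled linearly. For general smooth models in continuous covariates, the two models must have equal dimension and one must be linear. When both models respect the range of the quantity that they describe, it is the outcome model that must be linear, and the nuisance parameters must solve the bias-reduced equations. In particular, no way of fitting two logistic regressions delivers the guarantee, even with a single three-valued covariate and propensity scores arbitrarily close to one half.

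## 1 Introduction

Double-robust (DR) estimators of a counterfactual mean combine a working model $\mathcal A$ for the propensity score with a working model $\mathcal B$ for the outcome mean (Robins, Rotnitzky and Zhao, 1994). Their standard errors are often computed as if the fitted models were known. This is justified when both models are correct (Farrell, 2015), but not in general. In low dimensions, a full sandwich formula repairs the standard error (Shook-Sa et al., 2024). After regularisation that repair is no longer directly available, so that it becomes important to know when nuisance estimation can be ignored.

Kim and Haziza (2014) and Vermeulen and Vansteelandt (2015) make it ignorable by choosing nuisance parameters at which the DR estimator is stationary. Avagyan and Vansteelandt (2017) penalise these bias-reduced equations. Their Proposition 1 states that the resulting estimator is asymptotically equivalent to the one with known limiting nuisance parameters, uniformly in the data law and even when both models are wrong. Borrowing from their title, we call an estimator with this property *honest*. They formulate their proposal for general smooth models, and present the use of a linear outcome model as a matter of exposition.

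Subsequent work has found non-linear outcome models harder, because the equations for the two nuisance parameters are then coupled. Tan (2020) obtains DR confidence intervals for linear outcome models, and otherwise requires a correct propensity score. Ning, Peng and Imai (2020), Smucler, Rotnitzky and Robins (2019) and Ghosh and Tan (2022) decouple the equations through preliminary fits, and Liu, Wang and Wang (2023) weaken the sparsity conditions. These guarantees require one correct model. Ghosh and Tan note that the population equations have a unique solution in that case, while the sample equations may have none or several. To our knowledge, it has not been asked whether the restriction reflects the available methods or the problem itself.

In this article, we show that it reflects the problem. An honest DR estimator can exist only if one working model is linear, and its nuisance parameters are then dictated by the bias-reduced equations. We place no restriction on how the estimator is computed, and do not assume that its limiting nuisance parameters vary smoothly, or even continuously, with the law.

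This does not follow from a Taylor expansion. An estimator with fixed nuisance parameters is honest without solving any equation. One might therefore hope to follow the bias-reduced solution near the laws under which one model is correct, and to constrain or freeze it further away. Our main argument shows that this is impossible: double robustness fixes the nuisance parameters where both models are correct, and honesty carries those values along entire line segments of laws. For two non-linear models, segments carrying different values intersect.

Section 2 gives the characterisation and the central part of its proof. Section 3 exhibits the obstruction for two logistic regressions, and Section 4 discusses its scope. The remaining proofs are in the supplementary materials at the end.

## 2 Necessity of Bias-Reduced Double-Robust Estimation

### 2.1 Background

We observe $n$ independent copies of $(X,A,AY)$, with $A$ binary. Under the usual identifying assumptions, the counterfactual mean is $\mu_0=E\{m_0(X)\}$, where $m_0(X)=E(Y\mid A=1,X)$. We describe the propensity score $\pi_0$ through the odds $w_0=1/\pi_0-1$. Model $\mathcal A$ postulates $w_0=w_\gamma$ and model $\mathcal B$ postulates $m_0=m_\beta$, with $\gamma$ and $\beta$ in open subsets of $\mathbb R^k$ and $\mathbb R^l$. For $\eta=(\gamma',\beta')'$, the DR estimating function is
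$$U(\eta)=U(w_\gamma,m_\beta),\qquad U(w,m)=m(X)+A\{1+w(X)\}\{Y-m(X)\}.$$

**Data laws.** Fix a probability measure $\nu$ with compact support $\mathcal X\subset\mathbb R^d$. It may be discrete or continuous, and unmarked integrals are with respect to $\nu$. Let $Y$, given $A=1$ and $X$, follow a fixed non-degenerate regular natural exponential family whose mean ranges over the open interval $\mathcal I$. Examples are the Bernoulli, Poisson and unit-variance normal families. For binary $Y$ this is no restriction. In general, an impossibility result for these laws also applies to any larger model.

We index the laws by the open convex cone
$$\Omega=\{z=(q,c,t)\in C(\mathcal X)^3:\ q>0,\ c>0,\ t/q\in\mathcal I\},$$
equipped with the supremum norm. Under $P_z$, the density of $(X,A)$ is proportional to $q(x)$ at $A=1$ and to $c(x)$ at $A=0$, and $m_0=t/q$. Thus $w_0=c/q$, and every $P_z$ satisfies positivity. The expectation of $U(\eta)$ under $P_z$, multiplied by the normalising constant $\int(q+c)$, is
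$$F(z,\eta)=\int(t+c\,m_\beta+t\,w_\gamma-q\,w_\gamma m_\beta).$$
This expression is linear in $z$, and we use it for all $z\in C(\mathcal X)^3$.

Write $f=\partial w_\gamma/\partial\gamma$ and $g=\partial m_\beta/\partial\beta$, and let $\ddot w$ and $\ddot m$ be the matrices of second derivatives. With $\nabla$ denoting differentiation in $\eta$ at fixed $z$, the population bias-reduced equations are $\nabla F(z,\eta)=0$, that is,
$$\int f\,(t-q\,m_\beta)=0,\qquad \int g\,(c-q\,w_\gamma)=0. \tag{1}$$

**Working models.** We call $\gamma$ *admissible* if $w_\gamma>0$ on $\mathcal X$, and $\beta$ admissible if $m_\beta\in\mathcal I$ on $\mathcal X$. Inadmissible values are allowed, as in a linear probability model. We assume the following of each model.

* The model and its first two parameter derivatives are jointly continuous in $x$ and the parameter. The components of its gradient are linearly independent functions on $\mathcal X$.
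* Convergence in $\nu$-measure to a member of the model implies convergence of the parameters.
* The admissible parameter values form a non-empty connected set.

We call a model *linear* if its admissible members lie in an affine function space whose dimension equals the number of parameters. For $\mathcal A$, this means that the inverse propensity score is modelled linearly. We consider two cases.

**Case 1 (generalised linear models).** Here $w_\gamma=W(\gamma'b)$ and $m_\beta=M(\beta'b)$, with $\gamma,\beta\in\mathbb R^k$. The vector $b(x)$ is continuous, has linearly independent components, includes an intercept, and takes more than $k$ values, so that the models are unsaturated. The functions $W$ and $M$ are real analytic on $\mathbb R$, have non-vanishing derivatives, and have ranges containing $(0,\infty)$ and $\mathcal I$, respectively. The three assumptions above then hold. A logistic propensity score corresponds to $W(u)=e^{-u}$.

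**Case 2 (general models in continuous covariates).** Here $\mathcal X$ is the closure of a bounded open set and $k,l\ge2$. At admissible parameter values, the components of $f$ are linearly independent on every open ball in $\mathcal X$, and so are those of $g$. This is automatic if $f$ and $g$ are analytic in $x$ on a connected domain. The two models may use different regressors and need not have an index structure.

### 2.2 Honest estimators

Let $\hat\mu$ be any estimator, and let $\mathbb P_n$ denote the sample average. We call $\hat\mu$ an **honest DR estimator** if there is a map $z\mapsto\eta^*(z)$ into the parameter space with the following two properties.

**(H)** For every sequence $z^{(n)}$ that converges in $\Omega$,
$$\sqrt n\,\big[\hat\mu-\mathbb P_nU\{\eta^*(z^{(n)})\}\big]\to0\quad\text{in probability under }P_{z^{(n)}}.$$

**(DR)** The expectation of $U\{\eta^*(z)\}$ under $P_z$ equals $\mu_0$ whenever $\mathcal A$ or $\mathcal B$ is correct under $P_z$.

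Property (H) is the conclusion of Proposition 1 of Avagyan and Vansteelandt (2017), required only for fixed dimension and uniformly over compact sets of laws. Any guarantee over arbitrary sequences of laws and dimensions therefore includes it. It is the basis for the Wald interval that uses the sample variance of the fitted values of $U$.

This form of expansion is also needed if that variance formula is to remain valid for contrasts of $\hat\mu$ with sample means. Indeed, if an influence function $\mathrm{IF}$ satisfies $\mathrm{Var}(\mathrm{IF}-h)=\mathrm{Var}(U-h)$ for all bounded $h$, then $\mathrm{IF}=U-E(U)$.

### 2.3 Asymptotic properties

Our main result shows that three features of the existing construction are unavoidable: the equal dimensions, the linear model, and the estimating equations themselves.

**Proposition 1.** *In Case 1 or Case 2, suppose that an honest DR estimator exists. Then:*

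*(a) The working models have the same dimension, $k=l$.*

*(b) At least one working model is linear. In Case 1, $W$ or $M$ is affine.*

*(c) At every $z\in\Omega$, every admissible solution of (1) equals $\eta^*(z)$.*

*If all parameter values are admissible, then moreover:*

*(d) At every $z\in\Omega$, equations (1) have exactly one solution, namely $\eta^*(z)$.*

*(e) Model $\mathcal B$ is linear and $\mathcal I=\mathbb R$.*

By (e), no pair of range-respecting models in either case admits an honest DR estimator for a binary or count outcome.

The proof uses three lemmas, which we state where they are needed. They are proved in the supplementary materials, as is part (e). We also use three standard properties of the Brouwer degree (Deimling, 1985). It is invariant under homotopies without zeros on the boundary. The local degree at a non-degenerate zero is the sign of the Jacobian determinant. The local degree of a continuous injective map is $\pm1$.

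*Proof:* Put $\varphi(z)=F\{z,\eta^*(z)\}$. Honesty determines the derivative of this function.

**Lemma 1.** *Under (H), $\eta^*$ is continuous and $\varphi$ is continuously Fréchet differentiable. Its derivative at $z$ in the direction $\zeta$ is $F\{\zeta,\eta^*(z)\}$.*

**Step 1: laws under which one model is correct.** Write $w^*$ and $m^*$ for the functions indexed by $\eta^*(z)$. If $c=qw_\gamma$, then (DR) gives $\varphi(z)=\int t(1+w_\gamma)$. We differentiate this identity in $t$ and in $\gamma$, using Lemma 1, and find
$$\gamma^*(z)=\gamma,\qquad \int qf\,m^*=\int tf. \tag{2}$$
If $t=qm_\beta$, then $\varphi(z)=\int(q+c)m_\beta$. Differentiation in $c$ and in $\beta$ gives
$$\beta^*(z)=\beta,\qquad \int qg\,w^*=\int cg. \tag{3}$$

Fix $q$ and an admissible $(\gamma,\beta)$. By (2), applied with $t$ near $qm_\beta$, the image of the $C^1$ map $\tilde\beta\mapsto\int qf\,m_{\tilde\beta}$ contains an open subset of $\mathbb R^k$. Hence $l\ge k$. Similarly (3) gives $k\ge l$, which proves (a).

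The Jacobian of this map is
$$C=\int q\,fg'.$$
By Sard's theorem, we can choose $t_j\to qm_\beta$ such that each $\int t_jf$ is a regular value. Then $\beta_j=\beta^*(q,qw_\gamma,t_j)$ tends to $\beta$, and $C$ is non-singular at $(q,\gamma,\beta_j)$. We will use this in Step 5.

**Step 2: a segment of laws.** Let $\eta_0$ be an admissible solution of (1) at $z=(q,c,t)$. For admissible $\theta=(\gamma',\beta')'$, put $z[\theta]=(q,qw_\gamma,qm_\beta)$. Both models are correct at this law, so $\eta^*(z[\theta])=\theta$ by Step 1. Define
$$z_s=(1-s)\,z[\eta_0]+s\,z,\qquad 0\le s\le1.$$
By linearity, $\eta_0$ solves (1) at every $z_s$. The Hessian there is
$$H_s=\nabla^2F(z_s,\eta_0)=\begin{pmatrix}sH_\gamma&-C\\-C'&sH_\beta\end{pmatrix},\qquad H_\gamma=\int(t-qm)\,\ddot w,\quad H_\beta=\int(c-qw)\,\ddot m,$$
where the models are evaluated at $\eta_0$. Let $\lambda_1(s)\le\dots\le\lambda_{2k}(s)$ be its eigenvalues. If $C$ is non-singular, then $\lambda_k(0)<0<\lambda_{k+1}(0)$ and
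$$\det H_s=(-1)^k(\det C)^2\det(I-s^2K),\qquad K=C^{-1}H_\gamma(C')^{-1}H_\beta. \tag{4}$$

We also need a way to adjust a law so that a nearby $\eta$ solves (1). Let $\zeta_1,\dots,\zeta_{2k}$ be the triples $(0,0,f_i)$ and $(0,g_i,0)$, evaluated at $\eta_0$. The matrix $J(\eta)$ with columns $\nabla F(\zeta_i,\eta)$ is invertible near $\eta_0$. Define
$$\Pi_\eta\zeta=\zeta-\sum_i\{J(\eta)^{-1}\nabla F(\zeta,\eta)\}_i\,\zeta_i .$$
Then $\nabla F(\Pi_\eta\zeta,\eta)=0$. The adjustment is $C^1$ in $\eta$, leaves the first component of $\zeta$ unchanged, and vanishes if $\nabla F(\zeta,\eta)=0$.

**Step 3: propagation along the segment.** We claim that
$$C\text{ non-singular and }\max_{0\le s\le1}\lambda_k(s)<\min_{0\le s\le1}\lambda_{k+1}(s)\quad\Longrightarrow\quad\eta^*(z)=\eta_0. \tag{5}$$
The condition allows an eigenvalue to pass through zero, which will be essential in Step 4. The claim rests on the following lemma.

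**Lemma 2.** *Let $D(y,s)$ be $C^1$ near the cylinder $\{|y|\le r\}\times[0,h]$. Suppose that on this cylinder $|\partial_sD|\le\Lambda|\partial_yD|^2$ and $|\partial_yD|\le L$, where $\Lambda,L>0$ and $\Lambda Lh\le r/8$. If $D(\cdot,0)$ has a strict local maximum at $0$, then so does $D(\cdot,s)$ for every $s\in[0,h]$. The same holds for minima.*

Choose $\tau\ne0$ strictly between the maximum and the minimum in (5). Since $\nabla F(z[\theta],\theta)=0$ for all admissible $\theta$, the derivative of $\nabla F(z[\theta],\eta)$ in $\theta$ at $\theta=\eta=\eta_0$ is $-H_0$. The implicit function theorem therefore gives a $C^1$ map $\theta(\eta)$ near $\eta_0$ such that
$$\nabla F(z[\theta(\eta)],\eta)=\tau(\eta-\eta_0),\qquad \eta-\theta(\eta)=\tau H_0^{-1}(\eta-\eta_0)+o(|\eta-\eta_0|).$$
Set
$$Z(\eta,s)=z[\theta(\eta)]+s\,\Pi_\eta(z-z[\eta_0]).$$
Then $Z(\eta_0,s)=z_s$. For $\eta$ near $\eta_0$ and all $s\in[0,1]$, we thus have $Z\in\Omega$ and
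$$\nabla F\{Z(\eta,s),\eta\}=\tau(\eta-\eta_0). \tag{6}$$
Now define
$$D(\eta,s)=\varphi(Z)-F(Z,\eta)+\tfrac{\tau}{2}|\eta-\eta_0|^2,\qquad e(\eta,s)=\eta^*(Z)-\eta .$$
By Lemma 1, $D$ is $C^1$ and $e$ is continuous. Using (6), the derivatives of $D$ are
$$\partial_sD=F(\partial_sZ,\eta+e)-F(\partial_sZ,\eta),\qquad \partial_{\eta_j}D=F(\partial_{\eta_j}Z,\eta+e)-F(\partial_{\eta_j}Z,\eta).$$
Differentiating (6) shows that $\nabla F(\partial_sZ,\eta)=0$, and that $\nabla F(\partial_{\eta_j}Z,\eta)$ is the $j$th column of $\tau I-\nabla^2F(Z,\eta)$. Consequently, uniformly for small $e$,
$$\partial_sD=O(|e|^2),\qquad \partial_\eta D=\{\tau I-\nabla^2F(Z,\eta)\}\,e+O(|e|^2).$$
The matrix $\tau I-H_s$ is invertible for all $s\in[0,1]$. Hence there are $r,\epsilon,\Lambda>0$ such that
$$|e|\le\Lambda|\partial_\eta D|\quad\text{and}\quad|\partial_sD|\le\Lambda|\partial_\eta D|^2\qquad\text{whenever }|\eta-\eta_0|\le r,\ |e|\le\epsilon. \tag{7}$$

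At $s=0$ we have $e(\eta_0,0)=0$ and $\varphi(z[\theta])=F(z[\theta],\theta)$. A second-order expansion of $F(z[\theta],\cdot)$ around $\theta$ gives
$$D(\eta,0)=\tfrac{\tau}{2}(\eta-\eta_0)'(I-\tau H_0^{-1})(\eta-\eta_0)+o(|\eta-\eta_0|^2).$$
Both $0$ and $\tau$ lie between $\lambda_k(0)$ and $\lambda_{k+1}(0)$, so $I-\tau H_0^{-1}$ is positive definite. Thus $D(\cdot,0)$ has a strict local extremum at $\eta_0$.

By uniform continuity, we can decrease $r$ and choose a step $h$, with $1/h$ an integer, such that $e(\eta_0,s)=0$ implies $|e|\le\epsilon$ on $\{|\eta-\eta_0|\le r\}\times[s,s+h]$. We also take $h$ small enough for Lemma 2. Suppose that at time $s$ we have $e(\eta_0,s)=0$ and a strict local extremum at $\eta_0$. By (7) and Lemma 2, the extremum persists to time $s+h$. The gradient of $D$ in $\eta$ vanishes there, so (7) gives $e(\eta_0,s+h)=0$. Induction yields $e(\eta_0,1)=0$, which proves (5).

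**Step 4: two non-linear models lead to a contradiction.** Suppose that, at some admissible solution $\eta_0$ of (1),
$$C\text{ is non-singular, and the largest real eigenvalue }\kappa\text{ of }K\text{ is algebraically simple and exceeds }1. \tag{8}$$
By (4), the first positive root of $\det H_s$ is $s^*=\kappa^{-1/2}<1$, and it is a simple root. Exactly one eigenvalue of $H_{s^*}$ is therefore zero, and it is either $\lambda_k(s^*)$ or $\lambda_{k+1}(s^*)$. The other of these two stays away from zero on $[0,s^*]$. For some $s_1$ slightly larger than $s^*$, it follows that
$$\max_{s\le s_1}\lambda_k(s)<\min_{s\le s_1}\lambda_{k+1}(s),\qquad \det H_0\,\det H_{s_1}<0. \tag{9}$$
By (5), $\eta^*(z_s)=\eta_0$ for all $s\le s_1$.

On every sufficiently small ball around $\eta_0$, the maps $\nabla F(z_0,\cdot)$ and $\nabla F(z_{s_1},\cdot)$ have opposite degrees. For every small $r>0$, there must thus be $s(r)\in[0,s_1]$ and a solution $\eta_r$ of (1) at $z_{s(r)}$ with $|\eta_r-\eta_0|=r$.

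Apply Step 2 to the pair $(z_{s(r)},\eta_r)$. As $r\to0$, its Hessians differ from $H_{us(r)}$ by $o(1)$, uniformly in $u\in[0,1]$. By (9), this pair satisfies the condition in (5) for small $r$. Hence $\eta^*(z_{s(r)})=\eta_r\neq\eta_0$, a contradiction.

So (8) cannot occur, and (b) follows from the next lemma.

**Lemma 3.** *Suppose that neither $W$ nor $M$ is affine in Case 1, or that $k=l$ and neither model is linear in Case 2. Then (8) holds for some $z\in\Omega$ and some admissible solution of (1) at $z$.*

**Step 5: identification of $\eta^*$.** The second derivatives of a linear model lie in the span of its first derivatives. By (b) and (1), we thus have $H_\gamma=0$ or $H_\beta=0$ at every admissible solution $\eta_0$.

If $C$ is non-singular, then $K=0$, no $H_s$ is singular, and (5) gives $\eta^*(z)=\eta_0$. If $C$ is singular, Step 1 supplies $\eta_j\to\eta_0$ at which it is non-singular for the same $q$. Then $\eta^*(\Pi_{\eta_j}z)=\eta_j$ and $\Pi_{\eta_j}z\to z$, so continuity gives the same conclusion. This proves (c).

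Finally, let all parameter values be admissible. The set of $z$ at which $\eta^*(z)$ solves (1) is closed in $\Omega$ and non-empty. Take $z$ in this set and put $\eta_0=\eta^*(z)$. By (c), $\eta^*(\Pi_\eta z)=\eta$ for $\eta$ near $\eta_0$. Hence $\eta\mapsto J(\eta)^{-1}\nabla F(z,\eta)$ is locally injective, and $\nabla F(z,\cdot)$ has local degree $\pm1$ at $\eta_0$. Equations (1) therefore have a solution at all nearby laws, and by (c) this solution is $\eta^*$. The set is thus also open. Since $\Omega$ is connected, (d) follows. $\Box$

The proof can be read as a statement about shock formation. By Lemma 1, the derivative of $\varphi$ is confined to a finite-dimensional family, so that $\varphi$ solves a system of first-order partial differential equations. Double robustness supplies the initial values, and the segments $z_s$ are characteristics. A continuously differentiable solution cannot survive their crossing.

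The ingredients have classical antecedents. Lemma 1 adapts the link between regular estimation and differentiability (van der Vaart, 1991). Step 3 is in the spirit of Haar's uniqueness argument (Hartman, 1964, Chapter VI) and of the rigidity of developable surfaces (Hartman and Nirenberg, 1959). The change of degree in Step 4 is the bifurcation argument of Krasnosel'skii (1964).

### 2.4 Further properties

For generalised linear models, the necessary condition is also sufficient. The sufficiency is essentially due to Vermeulen and Vansteelandt (2015), and we include it for completeness.

**Proposition 2.** *In Case 1, an honest DR estimator exists if and only if $W$ or $M$ is affine.*

*Proof:* Necessity is Proposition 1(b). Let $M$ be affine and, without loss of generality, let $W$ be increasing. The second equation in (1) becomes $\int b\{qW(\gamma'b)-c\}=0$. Its left side is the gradient of a strictly convex function of $\gamma$. This function is coercive, because $c/q$ takes values in a compact subset of the range of $W$. There is thus a unique solution $\gamma^*$, after which the first equation is a non-singular linear system for $\beta^*$. A correct model is recovered by its equation, which gives (DR).

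At this solution $H_\beta=0$ and $C$ is definite. The Hessian is therefore non-singular, and $\eta^*(z)$ is continuous. Along a convergent sequence of laws, $\mathbb P_n\nabla U(\eta^*)=O_P(n^{-1/2})$, and $\mathbb P_n\nabla^2U$ obeys a uniform law of large numbers on compact sets. With probability tending to one, the sample version of (1) thus has a root $\hat\eta=\eta^*+O_P(n^{-1/2})$, which is unique by the same convexity. Taylor expansion gives $\mathbb P_nU(\hat\eta)-\mathbb P_nU(\eta^*)=O_P(n^{-1})$, and hence (H). If $W$ is affine, interchange the roles of the two equations. $\Box$

Enlarging the working models does not help. With continuous covariates, neither the functions $\exp(-\gamma_0-\gamma_1x_1)$ nor the functions $\mathrm{expit}(\beta_0+\beta_1x_1)$ lie in a finite-dimensional space, since their derivatives in the slope at zero produce every power of $x_1$. By Proposition 1(b), no pair of models in Case 2 that contains two logistic regressions admits an honest DR estimator.

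The usual sandwich calculation shows what is missing. In Case 1, fit the two models separately by solving $\mathbb P_n\{b(1-A-Aw_\gamma)\}=0$ and $\mathbb P_n\{bA(Y-m_\beta)\}=0$. The resulting DR estimator is asymptotically equivalent to the average of
$$U(w,m)+\alpha A(Y-m)+\xi(1-A-Aw)=U(w+\alpha,m+\xi)+A\,\alpha\,\xi .$$
Here $w$ and $m$ are the limiting fits, and $\alpha$ and $\xi$ are the linear combinations of $b$ determined by
$$\int qg\,\alpha=\int g(c-qw),\qquad \int qf\,\xi=\int f(t-qm).$$
If $\mathcal A$ is correct then $\alpha=0$, and if $\mathcal B$ is correct then $\xi=0$. The expansion then has the form $U$ for suitably augmented models. When both models are wrong, the product $A\alpha\xi$ generally remains. Proposition 1 shows that, for two non-linear models, no other choice of estimator restores the form $U$ at all laws.

## 3 Illustration

The laws constructed for Lemma 3 may be extreme. For two logistic regressions, however, the obstruction occurs at ordinary ones. Let $Y$ be binary and $X\in\{-1,0,1\}$, and take
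$$\pi(X;\gamma)=\mathrm{expit}(\gamma_0+\gamma_1X),\qquad m_\beta(X)=\mathrm{expit}(\beta_0+\beta_1X).$$
Consider a law that is symmetric in $X$, with $P(A=1)=1/2$ and $P(Y=1\mid A=1)=\bar m$. Let the probability that $X\ne0$ be $a$ among the treated, $R_0a$ among the untreated, and $R_1a$ among the treated with $Y=1$.

By symmetry, $\gamma=(0,0)'$ and $\beta=(\mathrm{logit}\,\bar m,0)'$ solve (1). Scale $z$ so that $\int q=\int c=1$, and put $V=\bar m(1-\bar m)$. Then
$$C=-V\,\mathrm{diag}(1,a),\qquad H_\gamma=\mathrm{diag}\{0,\ \bar m a(R_1-1)\},\qquad H_\beta=\mathrm{diag}\{0,\ V(1-2\bar m)a(R_0-1)\}.$$
The eigenvalues of $K$ are therefore $0$ and
$$\kappa=(R_0-1)(R_1-1)\,\frac{1-2\bar m}{1-\bar m}. \tag{10}$$
The factors $R_0-1$ and $R_1-1$ measure the misspecification of $\mathcal A$ and $\mathcal B$. Thus $\kappa=0$ when either model is correct, which explains why results that assume one correct model do not meet the obstruction.

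For the law in Table 1, we have $a=0.2$, $\bar m=0.1$, $R_0=2$ and $R_1=3$, so that $\kappa=16/9$. The corresponding segment starts at a fair randomised experiment with constant risk $0.1$, and the Hessian becomes singular three quarters of the way along it.

**Table 1.** A law for which condition (8) holds.

| $x$ | $P(X=x)$ | $P(A=1\mid X=x)$ | $P(Y=1\mid A=1,X=x)$ |
|---|---|---|---|
| $-1$ | 0.15 | 1/3 | 0.30 |
| $0$ | 0.70 | 4/7 | 0.05 |
| $1$ | 0.15 | 1/3 | 0.30 |

A stronger positivity assumption does not remove the problem.

**Proposition 3.** *For these working models and any $\delta\in(0,1/2)$, no estimator satisfies (H) and (DR) on the set of laws in $\Omega$ with $\delta<\pi_0(X)<1-\delta$.*

*Proof:* Take $R_0=1+\epsilon$, $a=\bar m<1/2$ and $R_1=1/(2\bar m)$. The outcome risk is $1/2$ at $X=\pm1$ and $\bar m/\{2(1-\bar m)\}$ at $X=0$. Along the whole segment $z_s$, the odds $w_0$ lie in $[1-\epsilon,1+\epsilon]$. Choose $\epsilon>0$ so that the segment lies in the stated open set of laws, and then choose $\bar m$ so small that (10) exceeds $1$. The contradiction in Step 4 uses (H) and (DR) only on an arbitrarily small neighbourhood of this segment. $\Box$

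## 4 Discussion

Bias-reduced estimation was proposed as one way to make nuisance estimation ignorable. We have shown that, for a guarantee that is uniform over laws at which both models may be wrong, it is essentially the only way, and that it needs a linear working model. Among the generalised linear outcome models that can accompany a logistic propensity score, the one used by Avagyan and Vansteelandt (2017) is thus the only one for which their conclusion can hold at all laws.

For a binary outcome, this leaves three options. One can use a linear model for the risk or for the inverse propensity score, and accept fitted values outside the natural range. One can keep two logistic models and account for their estimation in the standard error. Or one can restrict the laws, for instance by assuming one correct model as in Smucler et al. (2019) and Ghosh and Tan (2022). Our results do not conflict with any of these approaches.

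Our conclusions concern the uniform expansion (H). They do not exclude pointwise validity at many laws, and they do not quantify the coverage error of a particular interval. As in Avagyan and Vansteelandt (2017), the limiting nuisance parameters are a function of the law, and we have not treated targets that vary with $n$ at a fixed law. It would also be of interest to find the corresponding characterisation for time-varying treatments, where more than two working models interact.

## Supplementary materials

### S1 Proof of Lemma 1

Let $z^{(j)}\to z$ with $z^{(j)}\ne z$, and write $\eta_j=\eta^*(z^{(j)})$ and $\eta=\eta^*(z)$. We show that
$$\eta_j\to\eta,\qquad F(z,\eta_j)-F(z,\eta)=o(\|z^{(j)}-z\|). \tag{11}$$
It suffices to prove this along a further subsequence of any subsequence. We may therefore assume that $n_j=\lceil\|z^{(j)}-z\|^{-2}\rceil$ is strictly increasing.

Near $z$, the functions $q$ and $c$ are bounded away from zero, and the natural parameters of the outcome law stay in a compact subset of their open domain. Hence $\chi^2(P_z\,\|\,P_{z^{(j)}})=O(1/n_j)$. The likelihood ratio for $n_j$ observations thus has bounded second moment under $P_{z^{(j)}}$. By the Cauchy–Schwarz inequality, events whose probability tends to zero under $P_{z^{(j)}}$ also have vanishing probability under $P_z$. Applying (H) to this sequence and to the constant sequence gives
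$$n_j^{-1/2}\sum_{i=1}^{n_j}\Delta_{ji}\to0\quad\text{in probability under }P_z, \tag{12}$$
where the $\Delta_{ji}$ are independent copies of $\Delta_j=U(\eta_j)-U(\eta)$.

Let $\psi_j$ be the characteristic function of $\Delta_j/\sqrt{n_j}$. By (12), $\psi_j^{n_j}\to1$ uniformly on $[0,1]$. Taking continuous logarithms gives $n_j(1-\psi_j)\to0$ uniformly there. We integrate the real part over $[0,1]$ and use that $1-\sin(x)/x$ is at least a constant multiple of $\min(x^2,1)$. This gives $E\min(\Delta_j^2,n_j)\to0$. Along a further subsequence, $\Delta_j\to0$ almost surely.

On $A=0$ we have $\Delta_j=m_{\beta_j}(X)-m_\beta(X)$. On $A=1$, $\Delta_j$ is affine in $Y$ with slope $w_{\gamma_j}(X)-w_\gamma(X)$. Since $Y$ is conditionally non-degenerate, both differences tend to zero $\nu$-almost everywhere. Our assumptions on the models then give $\eta_j\to\eta$.

The fitted functions consequently converge uniformly, so that $\mathrm{Var}(\Delta_j)\to0$. Now (12) forces $\sqrt{n_j}\,E(\Delta_j)\to0$, which proves (11). Finally,
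$$\varphi(z^{(j)})-\varphi(z)=F(z^{(j)}-z,\eta_j)+F(z,\eta_j)-F(z,\eta)=F(z^{(j)}-z,\eta)+o(\|z^{(j)}-z\|).$$
The derivative is continuous because $\eta^*$ is. $\Box$

### S2 Proof of Lemma 2

It suffices to treat maxima, and we may assume $D(0,0)=0$. Define the vector field
$$v=-\frac{\partial_sD}{|\partial_yD|^2}\,\partial_yD,$$
with $v=0$ where $\partial_yD=0$. It is continuous on the cylinder, and satisfies $|v|\le\Lambda|\partial_yD|$ and $\partial_sD+v'\partial_yD=0$.

Take smooth fields $v_j\to v$ uniformly, with $|v_j|\le2\Lambda L$, and let $\Phi_j^s$ be their flows from time $0$. Choose an open ball $B$ around $0$, of radius at most $r/4$, such that $D(y,0)<0$ on $\bar B\setminus\{0\}$. Choose $\delta>0$ with $D(\cdot,0)\le-2\delta$ on $\partial B$. Trajectories from $\bar B$ stay in $\{|y|\le r/2\}$, and the derivative of $D$ along them is $(v_j-v)'\partial_yD$. Hence
$$D\{\Phi_j^s(y),s\}=D(y,0)+o(1)\quad\text{uniformly on }\bar B\times[0,h]. \tag{13}$$

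Put $r_1=\min\{\delta/(2L),r/4\}$, and consider any sequence $y_j\to0$. For large $j$, we have $D(\cdot,s)>-\delta$ on the ball of radius $r_1$ around $\Phi_j^s(y_j)$. By (13), this ball does not meet $\Phi_j^s(\partial B)$. It therefore lies in $\Phi_j^s(B)$, where $D(\cdot,s)\le o(1)$.

The centre of the ball thus maximises $D(\cdot,s)$ over it, up to an error $o(1)$ that is uniform in $s$. By uniform continuity of $\partial_yD$, the gradient at the centre tends to zero uniformly in $s$. So does the velocity $v_j$ there. We conclude that
$$y_j\to0\quad\Longrightarrow\quad\sup_{s\le h}|\Phi_j^s(y_j)|\to0. \tag{14}$$

Taking $y_j=0$ shows that $D(0,s)=0$. It also shows that every $y$ with $|y|<r_1$ belongs to $\Phi_j^s(B)$ for large $j$, so that $D(y,s)\le0$. If $D(y,s)=0$, write $y=\Phi_j^s(y_j)$ with $y_j\in B$. By (13), $D(y_j,0)\to0$, and hence $y_j\to0$. Then (14) gives $y=0$, so the maximum is strict. $\Box$

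### S3 Proof of Lemma 3

Write $\mathrm{span}(f)$ for the span of the components of $f$, and similarly for $g$. We first find an admissible $\eta$, points $x_1,\dots,x_{k-1}$ and unit vectors $u,v$ such that:

1. The vectors $f(x_i)$ form a basis of $v^\perp$, and the vectors $g(x_i)$ form a basis of $u^\perp$.
2. The function $u'g$ takes both signs, and $(v'f)(u'g)$ is not identically zero.
3. We have $v'\ddot wv\notin\mathrm{span}(f)$ and $u'\ddot mu\notin\mathrm{span}(g)$.

**Case 1.** By analyticity, there are admissible intercept-only parameter values at which $W''\ne0$ and $M''\ne0$. There, $f$ and $g$ are non-zero constant multiples of $b$, and $\ddot w$ and $\ddot m$ are non-zero constant multiples of $bb'$.

Since $b$ takes more than $k$ values, there is a minimal linear dependence $\sum_jr_jb(y_j)=0$ among distinct values, with all $r_j\neq0$. Because of the intercept, it has at least three terms. We may thus assume that $r_1$ and $r_2$ have the same sign.

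Extend $\{b(y_j):j\ge2\}$ to a basis consisting of values of $b$. Let the $x_i$ be the points of this basis other than $y_2$, and let $u=v$ be orthogonal to all $b(x_i)$. The function $\ell=u'b$ satisfies $\ell(y_2)\ne0$ and $r_1\ell(y_1)+r_2\ell(y_2)=0$, so it takes both signs. Moreover $\sum_jr_j\ell(y_j)^2\ne0$, so $\ell^2\notin\mathrm{span}(b)$. Properties 1–3 follow.

**Case 2.** Suppose that all entries of $\ddot w$ lay in $\mathrm{span}(f)$ at every admissible $\gamma$. Along any smooth admissible path, $f$ would then solve a linear differential equation with continuous coefficients that do not depend on $x$. Its span would be constant, and by connectedness $\mathcal A$ would be linear. The same applies to $\mathcal B$. We can therefore fix an admissible $\eta$ at which some entry of $\ddot w$ lies outside $\mathrm{span}(f)$ and some entry of $\ddot m$ lies outside $\mathrm{span}(g)$.

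Every non-zero element of these spans has a nowhere dense zero set. Choosing points successively, we obtain open balls $O_1,\dots,O_{k-1}$ such that, for all choices $x_i\in O_i$, the $f(x_i)$ are linearly independent and so are the $g(x_i)$.

Take $u\ne0$ orthogonal to the $k-1$ vectors $\int_{O_i}g(x)\,dx$. Then $u'g$ takes both signs on each $O_i$, and this remains true under small perturbations of $u$. The quadratic map $u\mapsto u'\ddot mu$, taken modulo $\mathrm{span}(g)$, is non-zero and so cannot vanish on an open set. After perturbing $u$, we thus also have $u'\ddot mu\notin\mathrm{span}(g)$.

Choose a zero of $u'g$ in each $O_i$, and shrink the balls around these zeros. By continuity, the unit normal to $g(x_1),\dots,g(x_{k-1})$ then has the sign-change property and the non-membership property for every choice $x_i\in O_i$.

Now repeat the argument with $f$ and $\ddot w$ on the smaller balls. This gives $v$, together with zeros $x_i$ of $v'f$. Redefine $u$ as the unit normal to these $g(x_i)$. Properties 1–3 hold, where the product in property 2 is non-zero because both zero sets are nowhere dense.

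**Construction of the law.** By property 2, there is a continuous $q_0>0$ with $c_0=\int q_0(v'f)(u'g)\ne0$. Let $\rho$ be a small non-zero multiple of the residual of $v'\ddot wv$ after projection on $\mathrm{span}(f)$ in $L_2(\nu)$. Then $\int f\rho=0$ and $m+\rho/q_0\in\mathcal I$. With $H_\gamma=\int\rho\,\ddot w$, the number $v'H_\gamma v$ is non-zero, and we may choose its sign.

Since $u'g$ takes both signs, there are continuous $\sigma_+>0$ with $\int(u'g)\sigma_+=0$. For each of them, property 1 gives unique numbers $a_i$ such that the signed measure $\sigma=\sigma_+\nu+\sum_ia_i\delta_{x_i}$ satisfies $\int g\,d\sigma=0$. Choose $\ell\in\mathrm{span}(g)$ that agrees with $u'\ddot mu$ at the $x_i$. With $G=\int\ddot m\,d\sigma$, we have
$$u'Gu=\int(u'\ddot mu-\ell)\,\sigma_+ .$$
The possible $\sigma_+$ form a non-empty relatively open subset of the hyperplane $\int(u'g)\sigma_+=0$. If the last display vanished for all of them, $u'\ddot mu-\ell$ would be a multiple of $u'g$, contrary to property 3. We thus choose $\sigma_+$ with $u'Gu\ne0$, and rescale it so that all $|a_i|<\min_xw(x)$. We then choose the sign of $\rho$ so that $(v'H_\gamma v)(u'Gu)>0$.

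For the moment, allow $q$, $c$ and $t$ to be measures. For $T>0$, put
$$q=q_0\nu+T\sum_i\delta_{x_i},\qquad c=wq+T\sigma,\qquad t=mq+\rho\nu .$$
Then (1) holds, $H_\beta=TG$, and
$$C=\int q_0fg'+T\sum_if(x_i)g(x_i)'.$$
By property 1 and block inversion, $C$ is non-singular for large $T$, with $C^{-1}\to uv'/c_0$. Hence
$$K/T\to c_0^{-2}\,(v'H_\gamma v)\,uu'G .$$
The limit has rank one and positive trace. For large $T$, the matrix $K$ therefore has a simple real eigenvalue that exceeds $1$ and strictly dominates all others in modulus. Fix such a $T$.

Finally, replace each $\delta_{x_i}$ by a continuous probability density with respect to $\nu$, supported in a shrinking neighbourhood of $x_i$. Add to $\sigma_+$ an element of $\mathrm{span}(g)$, tending to zero, so that $\int g\,d\sigma=0$ continues to hold. The resulting continuous functions $(q,c,t)$ belong to $\Omega$. Indeed, $c>0$ because $\sigma_+>0$ and $w+a_i>0$, and $t/q\in\mathcal I$ because $q\ge q_0$. Equations (1) still hold, and $C$ and $K$ converge to the matrices above. So (8) holds for sufficiently small neighbourhoods. $\Box$

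### S4 Proof of Proposition 1(e)

By (b), it suffices to show that $\mathcal A$ cannot be linear, and that $\mathcal B$ cannot be linear when $\mathcal I\ne\mathbb R$. In Case 1, part (b) gives an affine link. Its range is $\mathbb R$, so that all parameter values can be admissible only if this link is $M$ and $\mathcal I=\mathbb R$.

In Case 2, suppose that $\mathcal A$ is linear, and fix any $(\gamma,\beta)$. Since $k\ge2$, some non-zero element of $\mathrm{span}(f)$ vanishes at a given interior point $x_0$. Adding a suitable multiple of it to $w_\gamma$ gives a function $\tilde w$ that is negative somewhere, but positive on a ball around $x_0$.

As in Section S3, this ball contains $k$ points at which the values of $f$ form a basis and so do those of $g$. Let $\omega\ge0$ be a continuous function supported in the ball, and concentrated sufficiently near these points that $\int\omega\,gf'$ is invertible. For $\epsilon>0$, consider
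$$q=\epsilon+\omega,\qquad c=\epsilon w_\gamma+\omega\tilde w,\qquad t=qm_\beta .$$
This triple belongs to $\Omega$, and (3) gives
$$\int qg\,(w^*-\tilde w)=\epsilon\int g\,(w_\gamma-\tilde w).$$
Since $w^*-\tilde w\in\mathrm{span}(f)$, it follows that $w^*\to\tilde w$ uniformly as $\epsilon\to0$. Then $w^*$ is negative somewhere for small $\epsilon$, which contradicts the admissibility of all parameter values.

If $\mathcal B$ is linear and $\mathcal I\ne\mathbb R$, construct in the same way a function $\tilde m\in m_\beta+\mathrm{span}(g)$ that lies in $\mathcal I$ near $x_0$ and outside the closure of $\mathcal I$ somewhere else. Take $q=\epsilon+\omega$, $c=qw_\gamma$ and $t=\epsilon m_\beta+\omega\tilde m$. Then (2) gives $m^*\to\tilde m$ uniformly, which is again a contradiction. $\Box$
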